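# Free Dijkstra Monads: Sound for Dependent Types, Complete for Data-Indexed Types

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuation-passing style (CPS) translation of Ahman et al. turns a monadic program into a predicate-transformer specification. Their main theorem says that the program meets this specification, provided it is written in a stratified, simply typed language.

We strengthen this in two ways. We work in set-theoretic semantics, without general recursion, over any accessible base monad with a monotone effect observation. First, the translation is *sound* for an extensional dependent type theory without universes. No stratification is needed, and inductive types may recurse through the monad if predicate transformers have bounded support. Second, the translation is *complete*, at every order, for types whose only dependency is indexing by data: a program meets a specification exactly when its translation entails that specification. The translation is therefore a principal specification.

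In the second result, function arguments range over healthy programs, which are hereditarily monotone and specifiable and include all definable programs. Over a pure base, at the types of Ahman et al., every program is healthy, and each term denotes the only program that meets its translation. Counterexamples show that principality fails if either the restriction on dependency or healthiness is dropped.

## 1. Introduction

A computation returning values in $Y$ can be specified by a predicate transformer, a function from postconditions to preconditions. With $\Omega$ the set of truth values, predicate transformers form the continuation monad:

$$W\,Y=(Y\to\Omega)\to\Omega,\qquad \mathsf{return}\ y=\lambda p.\,p\,y,\qquad \mathsf{bind}\ w\ k=\lambda p.\,w\,(\lambda y.\,k\,y\,p).$$

Ahman et al. (2017) use this to derive specifications automatically. Their language DM has an abstract monad $\tau$. Reading $\tau$ as pure computation turns a term $e$ into a program $e^\circ$, and reading it as $W$ gives a specification $e^\star$. Their main theorem, the logical relations lemma, says that $e^\circ$ meets $e^\star$.

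That theorem has two limitations. The first is the language. DM forbids sums of computations, mixed pairs, nested computations and functions from computations to data, and it has neither inductive nor dependent types. Ahman et al. leave these extensions to future work. Maillard et al. (2019) allow a dependent type theory of pure data underneath the monad, but keep the stratification.

The second limitation is that the theorem goes in one direction. It does not say that every valid specification of $e^\circ$ follows from $e^\star$. Kura (2023) shows that CPS computes the weakest precondition when the inputs and outputs have ground type. At higher order the natural converse is false: a valid specification can fail the usual pointwise comparison with $e^\star$ (§2.1).

We address both limitations, as follows.

**An unstratified, dependent metalanguage.** The language $\mathrm{DM}^+$ is extensional Martin-Löf type theory without universes, with a monad $\tau$ that applies to every type. Types may depend on computations, and inductive types may recurse through $\tau$. Programs interpret $\tau$ by any accessible monad $M$ with a monad morphism into monotone predicate transformers. We prove that every term meets its translation.

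**A complete entailment relation.** At *data-indexed* types we define one relation $\sqsubseteq$ on programs and specifications together. Between programs it is refinement, from a program to a specification it is satisfaction, and between specifications it is entailment. Functions are tested on *healthy* arguments, a higher-order version of Dijkstra's healthiness conditions. Our main theorem is that every closed term $e$ of such a type satisfies

$$e^\circ\sqsubseteq e^\star\sqsubseteq e^\circ .$$

The relation is transitive, so $e^\circ\sqsubseteq w$ holds exactly when $e^\star\sqsubseteq w$. Only the type of $e$ is restricted. Its subterms may use all of $\mathrm{DM}^+$.

**Scope.** Ahman et al. state their lemma as a typing judgment in EMF$^\star$, a calculus without inductive types. Our results are semantic: we work in ZFC and read their specification-indexed types as sets of programs. We make no claim about derivability in EMF$^\star$.

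### 1.1 Summary of Contributions

1. The logical relations lemma for all types of $\mathrm{DM}^+$ and all base effects as above (Theorem 5).
2. Completeness of the translation for $\sqsubseteq$ at all data-indexed types, including those of arbitrary order and those that recurse through $\tau$ (Theorem 9).
3. Conditions under which healthiness of programs is automatic and $e^\star$ is met by $e^\circ$ alone. They hold for every DM type over the pure base (Theorem 10).
4. For monads defined at data-indexed types, an isomorphism between healthy programs and healthy specifications, both taken up to mutual refinement (Corollary 11).
5. Counterexamples that delimit these results (§6).

## 2. Illustrative Examples

In this section the base effect is pure: $M$ is the identity monad and $\Omega$ is $\{\mathsf{false}<\mathsf{true}\}$. We write $\mathbb B$ for the type of Booleans and $\ulcorner I\urcorner$ for a set $I$ used as a data type.

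### 2.1 Calling an Argument Twice

Consider two terms of type $\tau\mathbb B\to\tau\mathbb B$:

```
twice = λg. bind g to x in bind g to y in return (x == y)
once  = λg. bind g to x in return true
```

Their translations are

$$\mathit{twice}^\star\,v\,p=v\,(\lambda x.\,v\,(\lambda y.\,p\,(x{=\!=}y))),\qquad \mathit{once}^\star\,v\,p=v\,(\lambda x.\,p\ \mathsf{true}).$$

The two programs are equal, so $\mathit{twice}^\circ$ meets $\mathit{once}^\star$. A pointwise check would ask that $\mathit{once}^\star\,v\,p$ imply $\mathit{twice}^\star\,v\,p$. This fails for $p=\lambda b.\,b$ and the monotone, conjunctive transformer $v=\lambda q.\,q\ \mathsf{true}\wedge q\ \mathsf{false}$.

Our entailment passes different arguments to the two sides. It compares $\mathit{twice}^\star\,a$ with $\mathit{once}^\star\,v$ whenever $a$ is healthy and entails $v$. Here the healthy transformers are $a=\lambda q.\,q\,b$. For these, $\mathit{twice}^\star\,a=\lambda p.\,p\ \mathsf{true}$, and the check succeeds. Theorem 9 shows that this kind of check never misses a valid specification at a data-indexed type.

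### 2.2 Input, Output and Nondeterminism

Let $O$ be a set of requests, and let $R_o$ be the set of responses to $o$. The resumption monad (see Hyland et al. 2006; Atkey and Johann 2015) is

$$N_I=\mu X.\ \ulcorner I\urcorner+\textstyle\sum_{o\in O}(\ulcorner R_o\urcorner\to\tau X),\qquad \mathit{Res}_I=\tau N_I,$$

with the following operations:

```
ret i    = return (con (inl i))
bnd m k  = bind m to n in fold s n
  where s (inl i)     = k i
        s (inr (o,c)) = return (con (inr (o, λr. bind (c r) to z in z)))
```

Its programs are the usual well-founded input-output trees. A specification is a predicate transformer over the first step, which is either a result or a request together with a further specification for each response. Similarly, the programs of $\tau(\mu X.\,1+\ulcorner I\urcorner\times\tau X)$ are finite lists, which model backtracking.

Neither type belongs to DM. By Theorem 10, every closed term of either type denotes the only program that meets its translation.

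### 2.3 Computations in Types

The type

$$\Sigma(m:\tau\ulcorner I\urcorner).\ \mathsf{Id}\big(\mathsf{bind}\ m\ \mathsf{to}\ x\ \mathsf{in}\ \mathsf{return}\,(),\ \ \mathsf{return}\,()\big)$$

describes computations that can be discarded. The monad laws show that it is closed under return and bind. Its specifications are the transformers $w$ with $w\,(\lambda x.\,r)=r$ for all $r\in\Omega$. This type is covered by our soundness theorem, but it is not data-indexed.

## 3. A Dependent Effect Definition Language

### 3.1 Base Effects

Fix a complete lattice $\Omega$ and an infinite regular cardinal $\kappa$. From now on, $W\,Y$ is the set of functions $w:\Omega^Y\to\Omega$ with *bounded support*: there is $Y_0\subseteq Y$ with $|Y_0|<\kappa$ such that $w\,p$ depends only on $p|_{Y_0}$. As in Ahman et al.'s translation of types, $w$ need not be monotone.

Regularity of $\kappa$ makes $W$ a submonad of the continuation monad. It is $\kappa$-accessible, because $W\,Y$ is the $\kappa$-directed union of the sets $W\,Y_0$. On sets smaller than $\kappa$ it is the whole continuation monad.

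A *base effect* is a $\kappa$-accessible monad $M$ on sets with a monad morphism $\theta:M\to W$ such that each $\theta(m)$ is monotone. This is the standard way to present weakest preconditions (Maillard et al. 2019; Aguirre et al. 2022). By naturality, any morphism from $M$ to the whole continuation monad lands in $W$, so $\kappa$ can be enlarged freely. Examples include:

- the *pure* base, with $M=\mathrm{Id}$, Boolean $\Omega$ and $\theta(y)\,p=p\,y$;
- partiality, with $M\,Y=Y+\{\mathsf{fail}\}$ and $\theta(\mathsf{fail})$ constantly false (total correctness) or constantly true (partial correctness);
- finite nondeterminism, demonic or angelic;
- finitely supported distributions, with $\Omega=[0,1]$ and $\theta$ given by expectation.

Accessibility is used only to construct inductive types. If none recurses through $\tau$, everything below also holds with $W$ unbounded and $M$ arbitrary.

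### 3.2 Syntax

$\mathrm{DM}^+$ has the usual rules for $\Pi$, $\Sigma$ and extensional identity types, and three further ingredients.

**Data.** Every set $I$ gives a type $\ulcorner I\urcorner$, with a constant for each $i\in I$. Given $d:\ulcorner I\urcorner$ and types $A_i$, there is a type $\mathsf{case}\ d\ (A_i)_{i\in I}$. Given $d$, a type $C$ depending on $z:\ulcorner I\urcorner$, and terms $e_i:C[i/z]$, there is a term $\mathsf{case}\ d\ (e_i)_{i\in I}:C[d/z]$. Both forms compute to their $i$th branch when $d$ is the constant $i$. Syntax is thus well founded but may branch infinitely.

We abbreviate $\Pi(z:\ulcorner I\urcorner).\,\mathsf{case}\ z\ (A_i)$ to $\prod_{i\in I}A_i$, and similarly for $\sum_{i\in I}A_i$. Binary products and sums are the case $|I|=2$.

**Computations.** Every type $A$ gives a type $\tau A$. The terms $\mathsf{return}\ e$ and $\mathsf{bind}\ e_1\ \mathsf{to}\ x\ \mathsf{in}\ e_2$ satisfy the monad laws, and the type of $e_2$ may not depend on $x$. Each $m\in M\,I$ gives an *action* of type $\tau\ulcorner I\urcorner$.

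**Inductive types.** Strictly positive operators are generated by

$$F::=X\mid A\mid \Sigma(x:A).F\mid\Pi(x:A).F\mid\mathsf{case}\ d\ (F_i)_{i\in I}\mid\tau F,$$

where $X$ is not free in $A$ or $d$. Each has the evident action $F(h)$ on functions. There is a type $\mu X.F$ with a constructor $\mathsf{con}:F[\mu X.F]\to\mu X.F$. For $s:F[C]\to C$ there is a term $\mathsf{fold}\ s:\mu X.F\to C$. The equality rules make it the unique $h$ with $h\circ\mathsf{con}=s\circ F(h)$.

DM embeds in $\mathrm{DM}^+$ by reading its monadic arrow from $H$ to $A$ as $H\to\tau A$. Its base types and type variables become data types.

### 3.3 Semantics

There are two *sorts*: $\circ$ for programs and $\star$ for specifications. Put $T^\circ=M$ and $T^\star=W$. For each sort $s$ we take the standard set interpretation of fully annotated syntax (Hofmann 1997), with $\tau$ interpreted by $T^s$. An action $m$ denotes $m$ at sort $\circ$ and $\theta(m)$ at sort $\star$.

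In any environment, an operator denotes an accessible functor on sets, because such functors are closed under composition and set-indexed sums and products (Adámek and Rosický 1994). Its initial chain therefore converges to an initial algebra (Adámek 1974), which interprets $\mu X.F$. The structure map $\mathsf{con}$ is a bijection.

We obtain sets of environments $\Gamma^s$, sets $A^s(\gamma)$, and elements $e^s(\gamma)\in A^s(\gamma)$. Both interpretations validate all equality rules. On DM terms, for large enough $\kappa$, $e^\star$ is the denotation of Ahman et al.'s translation.

## 4. Soundness for Free

We prove one fundamental lemma for logical relations of varying shape. Its simplest instance gives soundness. A second instance, in §5, gives completeness.

### 4.1 Lifting Relations to Computations

For $m\in T^sY$, let $\widehat m\in W\,Y$ be $\theta(m)$ if $s=\circ$, and $m$ itself if $s=\star$. For $c\in M\,Z$ and $f:Z\to Y$, let $f_s(c)\in T^sY$ be $Mf(c)$ if $s=\circ$, and $\theta(Mf(c))$ if $s=\star$. Since $\theta$ is a monad morphism, at both sorts we have

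$$\widehat{f_s(c)}\;p=\theta(c)(p\circ f),\qquad \widehat{\mathsf{bind}\ m\ k}\;p=\widehat m\,(\lambda y.\,\widehat{k\,y}\;p).\tag{1}$$

We say that $m\in T^sY$ is *realized over* $H\subseteq Y$ if $m=\iota_s(c)$ for some $c\in M\,H$, where $\iota$ is the inclusion.

Let $S\subseteq Y\times Y'$, and let $m$ and $n$ be computations over $Y$ and $Y'$, of any sorts. For $q\in\Omega^Y$ and $p\in\Omega^{Y'}$, say that $p\le q$ *along* $S$ if $p\,y'\le q\,y$ whenever $y\,S\,y'$. Define

$$m\,\langle S\rangle\,n\quad\text{iff}\quad \widehat n\,p\le\widehat m\,q\ \text{ whenever } p\le q\text{ along }S.$$

This is a $\top\top$-lifting in the sense of Katsumata (2005).

**Lemma 1 (Lifting).**

(a) $\langle S\rangle$ is monotone in $S$. If $m\langle S\rangle n$ and $n\langle S'\rangle l$, then $m\langle S;S'\rangle l$.

(b) If $c\in M\,Z$ and $(f\,z)\,S\,(f'z)$ for all $z\in Z$, then $f_s(c)\,\langle S\rangle\,f'_{s'}(c)$.

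(c) If $m\langle S\rangle n$, and $(k\,y)\langle S'\rangle(k'y')$ whenever $y\,S\,y'$, then $(\mathsf{bind}\ m\ k)\,\langle S'\rangle\,(\mathsf{bind}\ n\ k')$.

(d) $f_s(c)$ is realized over any set containing the image of $f$. If $m$ is realized over $H$, and $k\,y$ is realized over $H'$ for all $y\in H$, then $\mathsf{bind}\ m\ k$ is realized over $H'$.

*Proof.* (a) Enlarging $S$ leaves fewer pairs $p,q$ to test. If $p\le q$ along $S;S'$, put $r\,y'=\bigvee\{p\,y''\mid y'\,S'\,y''\}$. Then $p\le r$ along $S'$ and $r\le q$ along $S$. Hence $\widehat l\,p\le\widehat n\,r\le\widehat m\,q$.

(b) If $p\le q$ along $S$, then $p\circ f'\le q\circ f$. Apply (1) and the monotonicity of $\theta(c)$.

(c) If $p\le q$ along $S'$, then $\lambda y'.\,\widehat{k'y'}\,p\le\lambda y.\,\widehat{k\,y}\,q$ along $S$. Apply $m\langle S\rangle n$ and (1).

(d) For the first claim, factor $f$ through the inclusion. For the second, write $m=\iota_s(c)$ and choose $c_y\in M\,H'$ with $k\,y=\iota'_s(c_y)$ for each $y\in H$. Since $\theta$ is a monad morphism, $\mathsf{bind}\ m\ k=\iota'_s(\mathsf{bind}\ c\ (\lambda y.\,c_y))$. ∎

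### 4.2 Relations of Varying Shape

A *graph* is a set of vertices, each with a sort, together with a binary edge relation. Graph morphisms preserve sorts and edges. Fix a small category $\mathcal K$ whose objects, called *worlds*, are nonempty graphs and whose arrows are graph morphisms. Throughout, $\sigma:J'\to J$ ranges over the arrows of $\mathcal K$.

A *$J$-environment* $g$ for $\Gamma$ chooses $g_j\in\Gamma^{s(j)}$ for each vertex $j$ of a world $J$, where $s(j)$ is the sort of $j$. A *tuple* $t$ of type $A$ over $g$ chooses $t_j\in A^{s(j)}(g_j)$. Terms and operations act coordinatewise. Reindexing is given by $(t\sigma)_{j'}=t_{\sigma j'}$, and likewise for environments.

A *family* $Q$ on $A$ assigns a set $Q(g)$ of tuples to each such $g$, so that $t\in Q(g)$ implies $t\sigma\in Q(g\sigma)$.

To lift $Q$ to $\tau A$, call $(\sigma,u)$ a *witness* over $g$ if $u\in Q(g\sigma)$. We collect two kinds of sets from the witnesses.

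- For an edge $j\to k$ of $J$, the set $S^g_{jk}$ consists of the pairs $(u_{j'},u_{k'})$, where $(\sigma,u)$ is a witness and $j'\to k'$ is an edge that $\sigma$ maps to $j\to k$.
- For a loop $j\to j$, the set $H^g_j$ consists of the elements $u_{j'}$, where $(\sigma,u)$ is a witness and $j'\to j'$ is a loop that $\sigma$ maps to $j\to j$.

Composing arrows gives

$$S^{g\sigma}_{j'k'}\subseteq S^g_{\sigma j',\sigma k'},\qquad H^{g\sigma}_{j'}\subseteq H^g_{\sigma j'}.\tag{2}$$

A tuple $t$ of type $\tau A$ is *locally related* over $g$ if $t_j\langle S^g_{jk}\rangle t_k$ for every edge, and $t_j$ is realized over $H^g_j$ for every loop. Put

$$\tau Q(g)=\{t\mid t\sigma\text{ is locally related over }g\sigma\text{ for all }\sigma\}.$$

This is a family, and it is monotone in $Q$ by Lemma 1(a,d).

**Lemma 2 (Monadic operations).**

(a) Let $c\in M\,Z$, and let $u^z\in Q(g)$ for each $z\in Z$. The tuple with coordinates $(\lambda z.\,u^z_j)_{s(j)}(c)$ lies in $\tau Q(g)$. In particular, $u\in Q(g)$ implies $\mathsf{return}\ u\in\tau Q(g)$.

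(b) Let $t\in\tau Q(g)$. Let $f$ be a tuple of functions such that $(f\sigma)\,u\in\tau Q'(g\sigma)$ for all $\sigma$ and all $u\in Q(g\sigma)$. Then $\mathsf{bind}\ t\ f\in\tau Q'(g)$.

*Proof.* The hypotheses are stable under reindexing, so it suffices to prove local relatedness over $g$.

For (a), use the witnesses $(\mathrm{id},u^z)$ and Lemma 1(b,d).

For (b), write $S'$ and $H'$ for the sets built from $Q'$. Let $(y,y')\in S^g_{jk}$ come from a witness $(\sigma,u)$. The tuple $(f\sigma)\,u$ is locally related over $g\sigma$, so (2) gives $(f_j\,y)\,\langle S'^{\,g}_{jk}\rangle\,(f_k\,y')$. Lemma 1(c) now gives the condition on edges. In the same way, $f_j\,y$ is realized over $H'^{\,g}_j$ for each $y\in H^g_j$, and Lemma 1(d) gives the condition on loops. ∎

We define a family $R_A$ by recursion on $A$:

| Type | $t\in R(g)$ iff |
|---|---|
| $\ulcorner I\urcorner$ | $t$ is constant |
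| $\mathsf{case}\ d\ (A_i)$ | $d(g)$ is constantly some $i$, and $t\in R_{A_i}(g)$ |
| $\mathsf{Id}(e,e')$ | always |
| $\Sigma(x:A).B$ | $\mathsf{fst}\,t\in R_A(g)$ and $\mathsf{snd}\,t\in R_B(g,\mathsf{fst}\,t)$ |
| $\Pi(x:A).B$ | $(t\sigma)\,u\in R_B(g\sigma,u)$ for all $\sigma$ and all $u\in R_A(g\sigma)$ |
| $\tau A$ | $t\in\tau R_A(g)$ |

Each clause preserves closure under reindexing.

For an operator $F$, the same clauses define $R_F[Q]$, using a family $Q$ at $X$. This is monotone in $Q$, and $R_F[R_C]=R_{F[C]}$. To define $R_{\mu X.F}$, put $Q_0=\emptyset$ and $Q_{\alpha+1}=\mathsf{con}(R_F[Q_\alpha])$, with unions at limit ordinals. These *stages* increase and eventually stabilize at the least fixed point, which is $R_{\mu X.F}$.

**Lemma 3 (Substitution and conversion).** For any substitution $\rho$, including a weakening, $R_{A[\rho]}(g)=R_A(\rho(g))$. If $\Gamma\vdash A=B$, then $R_A=R_B$.

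*Proof.* The first claim is by induction on $A$, with an inner induction on stages for $\mu$. The clauses refer to terms only through their values, and $\rho(g\sigma)=\rho(g)\sigma$ because evaluation is coordinatewise.

The second claim is by induction on the equality derivation. Equal terms have equal values at every coordinate, which handles the congruence rules. The computation rule for $\mathsf{case}$ holds by its clause. ∎

### 4.3 The Logical Relations Lemma

An environment $g$ is *related* if, for each variable $x:A$ of $\Gamma$, its tuple lies in $R_A$ over the preceding part of $g$. Related environments are closed under reindexing.

**Lemma 4 (Fundamental lemma).** If $\Gamma\vdash e:A$ and $g$ is related, then $e(g)\in R_A(g)$.

*Proof.* We use induction on the typing derivation, applying Lemma 3 for conversion and for substitutions in types.

1. *Variables, constants, reflexivity, pairs and projections* are immediate from the clauses.

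2. *Abstraction and application.* If $u\in R_A(g\sigma)$, then $(g\sigma,u)$ is related, and the induction hypothesis applies to the body. For application, take $\sigma=\mathrm{id}$.

3. *Case.* The tuple $d(g)$ is constantly some $i$. So the value is $e_i(g)$, which lies in $R_{C[i/z]}(g)=R_C(g,d(g))=R_{C[d/z]}(g)$.

4. *Return and actions* follow from Lemma 2(a). For an action $m\in M\,I$, take $c=m$ and let $u^i$ be constantly $i$.

5. *Bind* follows from Lemma 2(b), using the induction hypothesis for $e_2$ at the related environments $(g\sigma,u)$.

6. *The constructor* is handled by the fixed-point equation for $R_{\mu X.F}$.

7. *Fold.* Suppose that a function $h$ sends $Q(g)$ into $Q'(g)$ for all related $g$. We claim that $F(h)$ then sends $R_F[Q](g)$ into $R_F[Q'](g)$ for all related $g$.

   The claim is proved by induction on $F$. For $X$ it is the assumption, and for a constant it is trivial. For $\mathsf{case}$, pass to the selected branch. For $\Sigma$ and $\Pi$, use the induction hypothesis at the related environments $(g,\mathsf{fst}\,t)$ and $(g\sigma,u)$. For $\tau F'$, the action on $t$ is $\mathsf{bind}\ t\ (\mathsf{return}\circ F'(h))$, and Lemma 2 applies.

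   Now let $h=\mathsf{fold}\ s$. We show by induction on $\alpha$ that $h$ sends $Q_\alpha(g)$ into $R_C(g)$ for all related $g$. Zero and limit stages are immediate. If $t\in R_F[Q_\alpha](g)$, the claim gives $F(h)\,t\in R_{F[C]}(g)$. The induction hypothesis for $s$ then gives $h(\mathsf{con}\ t)=s(F(h)\,t)\in R_C(g)$. Since this holds at every $g\sigma$, the $\Pi$ clause holds for $h$. ∎

Let $\mathcal K$ have a single world and only its identity arrow. The world consists of one program vertex, one specification vertex, and one edge from the first to the second. Tuples are then pairs, and we write $x\vDash w$ for membership in $R$. The clauses for functions and computations become

$$f\vDash w\iff\forall x\vDash v.\ f\,x\vDash w\,v,$$

$$m\vDash w\iff\forall p.\ w\,p\le\theta(m)\Big(\lambda x.\bigvee\{p\,v\mid x\vDash v\}\Big).$$

Lemma 4 specializes to the following statement.

**Theorem 5 (Soundness).** For any base effect, if $\Gamma\vdash e:A$ in $\mathrm{DM}^+$ and $\gamma\vDash\delta$, then $e^\circ(\gamma)\vDash e^\star(\delta)$ over $(\gamma,\delta)$.

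Over the pure base and at data results, the clause for computations says that $w\,p$ implies $p\,m$. This is the set-theoretic meaning of $m:\mathsf{Pure}\ A\ w$. At a DM type $C$, the set $\{x\mid x\vDash w\}$ is thus the reading of Ahman et al.'s type $\mathrm F_C\,w$ in which specification arguments are erased from programs.

## 5. Completeness for Free

The *data-indexed* operators are generated by

$$F::=X\mid\ulcorner I\urcorner\mid\textstyle\sum_{i\in I}F_i\mid\prod_{i\in I}F_i\mid P\to F\mid\tau F\mid\mu X.F.$$

Here $P$ ranges over the operators in which $X$ is not free, and these are the *data-indexed types*. They include all simple types built from data, sums, products, arrows and $\tau$, with no stratification.

### 5.1 Refinement, Satisfaction and Entailment

We define a relation $\sqsubseteq$ on the disjoint union $F^\circ\sqcup F^\star$, given sets $X^\circ$, $X^\star$ and such a relation for $X$. An element $y$ is *healthy* if $y\sqsubseteq y$.

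At $\ulcorner I\urcorner$, two elements of any sorts are related when they are the same element of $I$. Products are related pointwise. Elements of a sum are related when they have the same tag and related contents. At $\mu X.F$ we take the least fixed point, computed in stages from the empty relation. The clauses are monotone in the relation for $X$, so this is well defined.

For arrows and computations we define a raw relation $\preceq$ and a class of *proper* elements, and put

$$y\sqsubseteq z\iff y\preceq z,\ \ y\text{ is proper, and }z\text{ is proper or a specification}.$$

**Computations.** Put $m\preceq n$ if $m\langle\sqsubseteq\rangle n$, where $\sqsubseteq$ is restricted to the sorts of $m$ and $n$. A computation is proper if it is realized over the healthy elements of its sort.

**Arrows.** Put $f\preceq f'$ if $y\sqsubseteq z$ implies $f\,y\sqsubseteq f'z$, for $y$ and $z$ of the sorts of $f$ and $f'$. A program $f$ is proper if $f\preceq f$ and $f\preceq w$ for some specification $w$. A specification $a$ is proper if $a\preceq a$ and the set $(P\to F)^\circ$ is nonempty.

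A healthy program of arrow type is therefore one that is monotone and has at least one specification. A healthy specification of type $\tau\ulcorner I\urcorner$ is one in the image of $\theta$. For finite demonic nondeterminism on a finite set, for instance, this amounts to conjunctivity conditions of Dijkstra's kind.

Entailment is a condition on specifications alone. Apart from the nonemptiness test, which concerns only the type, its clauses mention only specifications and the base effect.

### 5.2 Transitivity and Twins

A *frame* is a graph, with edge relation written $\sqsubseteq$, such that:

- **(F1)** If $y\sqsubseteq z$, then $y$ is healthy, and so is $z$ if it is a program.
- **(F2)** The relation $\sqsubseteq$ is transitive.
- **(F3)** Every healthy $y$ has a *twin*: an element $\bar y$ of the other sort with $y\sqsubseteq\bar y\sqsubseteq y$.

Twins are healthy by (F1). They need not be unique, and $\bar y$ denotes a chosen one.

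Logical relations do not compose at arrow types in general, because an intermediate argument may be missing. Twins supply that argument, so we prove (F2) and (F3) together.

**Lemma 6 (Frames).** If $X$ is interpreted by a frame, then so is every data-indexed operator $F$.

*Proof.* We use induction on $F$. Data, sums and products are immediate. For $\mu$, the empty relation is a frame, $\mathsf{con}$ is a bijection, and (F1)–(F3) are preserved by unions of chains. Hence every stage is a frame.

In the two remaining cases, every proper $y$ satisfies $y\preceq y$. This holds by definition for arrows and by Lemma 1(b) for computations. So the healthy elements are exactly the proper ones, and (F1) holds. For (F2) it suffices to show that $y\sqsubseteq y'\sqsubseteq y''$ implies $y\preceq y''$.

*Computations.* Property (F2) follows from Lemma 1(a) and transitivity for the results.

For (F3), let $m=\iota_s(c)$ with $c\in M\,H$, where $H$ is the set of healthy results of sort $s$. Let $s'$ be the other sort, and put $n=(\lambda y.\,\bar y)_{s'}(c)$. By Lemma 1(d), $n$ is proper. By Lemma 1(b), $m\preceq n$ and $n\preceq m$.

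*Arrows.* For (F2), suppose $f\sqsubseteq f'\sqsubseteq f''$. Let $y\sqsubseteq z$ have the sorts of $f$ and $f''$. Then $y$ is healthy. Let $y'$ be whichever of $y$ and $\bar y$ has the sort of $f'$. We have $y\sqsubseteq y'\sqsubseteq z$, and hence $f\,y\sqsubseteq f'y'\sqsubseteq f''z$.

For (F3), let $f$ be proper, and choose a function $g_0$ of the other sort as follows. If $f$ is a program, take a specification with $f\preceq g_0$. If $f$ is a specification, take any program. Define

$$g\,z=\begin{cases}\overline{f\,\bar z}&\text{if }z\text{ is healthy},\\ g_0\,z&\text{otherwise.}\end{cases}$$

The first case makes sense because $f\preceq f$ makes $f\,\bar z$ healthy. We check three relations.

- $f\preceq g$. Let $y\sqsubseteq z$. If $z$ is healthy, then $y\sqsubseteq\bar z$, so $f\,y\sqsubseteq f\,\bar z\sqsubseteq g\,z$. Otherwise $z$ is a specification by (F1). Then $f$ is a program, and $f\,y\sqsubseteq g_0\,z=g\,z$.
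- $g\preceq f$. Let $z\sqsubseteq y$. Then $z$ is healthy and $\bar z\sqsubseteq y$, so $g\,z\sqsubseteq f\,\bar z\sqsubseteq f\,y$.
- $g\preceq g$. Let $z\sqsubseteq z'$. Then $\bar z\sqsubseteq z'$, so $g\,z\sqsubseteq f\,\bar z\sqsubseteq g\,z'$ by the first item.

Thus $g$ is proper, with $f$ as the required element of the other sort, and $g$ is a twin of $f$. ∎

### 5.3 A Program and Its Translation Are Twins

We cannot prove this by an induction over terms using $\sqsubseteq$ alone, because subterms may have types at which $\sqsubseteq$ is undefined. We use Lemma 4 again.

Let the worlds of $\mathcal K$ be the finite frames that have at least one edge and are connected as undirected graphs. We take their vertices from $\mathbb N$, so that $\mathcal K$ is small. The arrows are all graph morphisms between them.

**Lemma 7 (Covering an edge).** Let $j\sqsubseteq k$ in a world $J$ and $y\sqsubseteq z$ in a frame $\mathcal A$, with matching sorts. There are a world $J'$, morphisms $\sigma:J'\to J$ and $u:J'\to\mathcal A$, and an edge of $J'$ that they map to the two given edges. If both given edges are loops, so is this one.

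*Proof.* Take the vertices $(j,y)$, $(k,z)$ and $(\bar\jmath,\bar y)$. Add $(\bar k,\bar z)$ if $k$ and $z$ are both healthy. Relate pairs componentwise, and let $\sigma$ and $u$ be the projections.

Properties (F1) and (F2) hold componentwise. A pair is healthy exactly when both its components are, so the added vertices give (F3). The graph is connected and contains the edge $(j,y)\sqsubseteq(k,z)$. After renaming its vertices, it is a world. ∎

Data-indexed operators have no free term variables, so we index their families by worlds. Write $\mathrm{Hom}(J,\mathcal A)$ for the set of graph morphisms from $J$ to $\mathcal A$.

**Lemma 8 (Representation).** Interpret $X$ by a frame $\mathcal X$, and let $Q(J)=\mathrm{Hom}(J,\mathcal X)$. For every data-indexed operator $F$, with resulting frame $F(\mathcal X)$,

$$R_F[Q](J)=\mathrm{Hom}(J,F(\mathcal X)).$$

*Proof.* We use induction on $F$. The case of $X$ is the assumption. Since $J$ is connected, a morphism into $\ulcorner I\urcorner$ is constant, and a morphism into a sum lands in one summand. This settles data and sums. For products, both sides are defined pointwise.

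*Arrows.* By the induction hypotheses and Lemma 7, a tuple $t$ satisfies the $\Pi$ clause exactly when $t_j\preceq t_k$ for every edge $j\sqsubseteq k$. Every morphism has this property.

Conversely, suppose that $t$ has it. If $j$ is healthy, then $t_j\preceq t_j$ and $t_j\preceq t_{\bar\jmath}$, where $t_{\bar\jmath}$ has the other sort. Hence $t_j$ is proper. By (F1) in $J$, the tuple $t$ is a morphism.

*Computations.* By the induction hypothesis and Lemma 7, $S_{jk}$ is the whole relation $\sqsubseteq$ on results of sorts $s(j)$ and $s(k)$. Likewise, $H_j$ is the set of all healthy results of sort $s(j)$. So $t$ is locally related exactly when $t_j\preceq t_k$ on every edge and $t_j$ is proper at every healthy vertex. By (F1) in $J$, this says that $t$ is a morphism. Morphisms are closed under reindexing, so the quantifier over $\sigma$ adds no further condition.

*Inductive types.* We show that the two constructions agree at every stage. At stage zero both sides are empty, because $J$ has an edge. Successor stages follow from the induction hypothesis for the body, applied to the frame at the previous stage. At a limit, the finitely many edges of $J$ all land in one earlier stage. ∎

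**Theorem 9 (Completeness).** For any base effect, let $e$ and $e'$ be closed $\mathrm{DM}^+$ terms of a data-indexed type $P$. Then $e^\circ\sqsubseteq e^\star\sqsubseteq e^\circ$. Consequently, for all $w\in P^\star$ and $x\in P^\circ$:

1. $e^\circ\sqsubseteq w$ if and only if $e^\star\sqsubseteq w$;
2. $x\sqsubseteq e^\star$ if and only if $x\sqsubseteq e^\circ$;
3. $e^\circ\sqsubseteq e'^\circ$ if and only if $e^\star\sqsubseteq e'^\star$.

In particular, $e^\star$ is *principal*: any program that meets $e^\star$ meets every specification of $e^\circ$.

*Proof.* Let $J$ be the world with one vertex of each sort and all four edges. Lemma 4 gives $(e^\circ,e^\star)\in R_P(J)$. By Lemma 8 this tuple is a morphism, which is the first claim. The others follow by transitivity (Lemma 6). ∎

Terms in data-indexed contexts are covered by abstracting their variables. At the type $\ulcorner I\urcorner\to\tau\ulcorner K\urcorner$, the theorem reduces to $\theta(e^\circ\,i)=e^\star\,i$. This is the ground-type equation of Kura (2023), for sets and without general recursion.

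### 5.4 When Healthiness Is Automatic

We now give conditions under which Theorem 9 applies to the unrestricted relation $\vDash$.

A base effect is *flat* if $\theta(n)\le\theta(m)$ pointwise implies $m=n$. The pure base and the distribution monad are flat.

A data-indexed operator is *computational* if it is $\tau F$, a product of computational operators, or an arrow with a computational codomain. It is *guarded* if every arrow in it has a computational codomain, or has a domain containing neither $\tau$ nor $\mu$. All DM types are guarded, and so are the types of §2.2.

**Theorem 10 (Unique programs).** Over a flat base effect, let $P$ be a guarded data-indexed type. Then every program of type $P$ is healthy, refinement of programs is equality, and $x\sqsubseteq w$ if and only if $x\vDash w$. Hence every closed term $e:P$ satisfies

$$\{x\mid x\vDash e^\star\}=\{e^\circ\},\qquad e^\circ\vDash w\iff e^\star\sqsubseteq w.$$

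*Proof.* We use two facts, each immediate by induction on types. First, if a type contains neither $\tau$ nor $\mu$, its two interpretations coincide and $\sqsubseteq$ is equality of the underlying elements. Second, at a computational operator, every healthy program meets the specification that returns $\lambda p.\bot$ on all arguments.

Interpret $X$ by a frame in which related programs are equal, and let $H$ be its set of healthy programs. We prove three claims by induction on guarded $F$.

- (i) Related programs in $F^\circ$ are equal.
- (ii) Every element in the image of $F^\circ(H)\to F^\circ(X^\circ)$ is healthy.
- (iii) If $\vDash$ is read as $\sqsubseteq$ at $X$, then $x\sqsubseteq w$ implies $x\vDash w$. The converse holds when $H=X^\circ$.

When $X$ is not free, these claims give the first assertion of the theorem. The cases of $X$, data, sums and products are immediate.

For $\tau F'$, the induction hypothesis and Lemma 1(a) show that $m\sqsubseteq n$ implies $m\langle=\rangle n$. Hence $\theta(n)\le\theta(m)$, and flatness gives (i). Lemma 1(d) gives (ii).

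For $P'\to F'$, all programs of $P'$ are healthy and their refinement is equality. This gives (i), and shows that a function $f$ with healthy values satisfies $f\preceq f$. Such an $f$ has a specification. If $F'$ is computational, use the second fact. Otherwise the first fact applies to $P'$, and we take $\lambda v.\,\overline{f\,v}$. This gives (ii).

In both cases, the clause for $\sqsubseteq$ is the clause for $\vDash$ together with properness of the program. So (iii) follows from the induction hypotheses, using (ii) for the converse.

For $\mu X.F'$, claim (i) and the forward half of (iii) follow by induction on stages. By (ii) for $F'$, the healthy programs of the final stage form a subalgebra. By initiality, every program is therefore healthy. By (iii) for $F'$, the program-to-specification part of $\sqsubseteq$ is then a fixed point of the operator defining $\vDash$. It thus contains the least fixed point, which is $\vDash$.

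The displayed conclusions now follow from Theorem 9. ∎

### 5.5 The Derived Monads

A *monad definition* consists of a closed type $D_I$ for each set $I$, and closed terms

$$\mathit{ret}_I:\ulcorner I\urcorner\to D_I,\qquad \mathit{bnd}_{I,K}:D_I\to(\ulcorner I\urcorner\to D_K)\to D_K.$$

We require the monad laws in both interpretations. This is automatic if they are derivable in $\mathrm{DM}^+$.

**Corollary 11.** For any monad definition, the sets $\{m\in D_I^\circ\mid m\vDash w\}$ are closed under return and bind, with indices computed by $\mathit{ret}^\star$ and $\mathit{bnd}^\star$.

If every $D_I$ is data-indexed, the healthy elements form submonads of $D^\circ$ and $D^\star$. Their quotients by mutual $\sqsubseteq$ are isomorphic as ordered monads.

*Proof.* The first claim is Theorem 5 for $\mathit{ret}$ and $\mathit{bnd}$.

For the second, a function on $\ulcorner I\urcorner$ with healthy values is healthy, as one sees by taking twins pointwise. Two such functions are related exactly when their values are. By Theorem 9, the two interpretations of $\mathit{ret}$ are twins, and so are those of $\mathit{bnd}$. These operations therefore preserve healthiness and $\sqsubseteq$, both within each sort and across sorts. By (F2) and (F3), taking twins induces an order isomorphism of the quotients, and it commutes with both operations. ∎

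## 6. What Is Not Free

In this section $\Omega$ is Boolean.

**Dependency on computations.** Over the pure base, put $C=\tau\mathbb B\to\tau\mathbb B$ and

$$E=\Sigma(f:C).\ (\mathsf{Id}(f,\mathit{once})\to\tau\mathbb B),\qquad e_b=(\mathit{twice},\ \lambda\_.\,\mathsf{return}\ b):E.$$

Since $\mathit{twice}^\star\ne\mathit{once}^\star$, the second component of $e_b^\star$ is the empty function. Thus $e_{\mathsf{true}}^\star=e_{\mathsf{false}}^\star$.

Let $w$ be the translation of $(\mathit{once},\lambda\_.\,\mathsf{return}\ \mathsf{true})$. Since $\mathit{twice}^\circ=\mathit{once}^\circ$, Theorem 5 gives $e_{\mathsf{true}}^\circ\vDash w$. However, $e_{\mathsf{false}}^\circ\nvDash w$, because $\mathsf{false}\nvDash\lambda p.\,p\ \mathsf{true}$. So $e_{\mathsf{true}}^\star$ is not principal. Indeed, at this type no condition on $e^\star$ and $w$ alone can characterize $e^\circ\vDash w$.

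**Unhealthy arguments.** Take partiality with the total-correctness observation, and consider

$$e=\lambda g\,m.\ \mathit{twice}\,(g\,m),\qquad e'=\lambda g\,m.\ \mathit{once}\,(g\,m)$$

at the guarded type $(\tau1\to\tau\mathbb B)\to\tau1\to\tau\mathbb B$. Again $e^\circ=e'^\circ$, so $e^\circ\vDash e'^\star$. Let $g_0$ be the non-monotone function that returns $\mathsf{true}$ on $\mathsf{fail}$ and $\mathsf{false}$ on success. Let $x$ agree with $e^\circ$, except that $x\,g_0\,\mathsf{fail}=\mathsf{false}$.

We claim that $x\vDash e^\star$. Only the changed value needs checking, so suppose $g_0\vDash v$ and $\mathsf{fail}\vDash u$. Then $u$ is constantly false, so the successful computation also meets $u$. Both Booleans therefore meet $v\,u$. It follows that $\mathit{twice}^\star(v\,u)\,p$ implies $p\ \mathsf{false}$, as required.

On the other hand, $x\nvDash e'^\star$. To see this, take $u$ constantly false and $v$ constantly $\lambda q.\,q\ \mathsf{true}\wedge q\ \mathsf{false}$. So $e^\star$ is not principal for $\vDash$, and flatness cannot be omitted from Theorem 10.

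**A monad morphism without quotients.** Over the pure base, define the continuation monad

$$D_I=(\ulcorner I\urcorner\to\tau\ulcorner R\urcorner)\to\tau\ulcorner R\urcorner,\qquad R=\mathbb Z/3.$$

Then $D^\circ$ has answer set $R$, while $D^\star$ has answer set $W R$, which has 256 elements. A monad morphism $D^\circ\to D^\star$ would make $WR$ a $D^\circ$-algebra. It would then satisfy every identity of the group $\mathbb Z/3$, so its size would be a power of 3. There is thus no such morphism, although Corollary 11 applies.

**Unbounded support.** With the whole continuation monad, $\mu X.\tau X$ would require a bijection between a set $Y$ and $\Omega^{\Omega^Y}$, contradicting Cantor's theorem. This obstruction is well known (Hyland et al. 2007), and it is the reason for the bound $\kappa$.

## 7. Related Work

**Deriving Dijkstra monads.** The translation and its soundness for DM are due to Ahman et al. (2017). Maillard et al. (2019) introduce the metalanguage SM, whose monad applies to types of an underlying dependent theory. Under a linearity condition they derive monadic relations, and for covariant definitions, monad transformers. They supply observations for nondeterminism and input-output by hand. Corollary 11 needs neither linearity nor covariance, though its conclusion concerns quotients of the healthy parts. Pribisova et al. (2026) classify base monads of weakest preconditions and strongest postconditions, which is a complementary question.

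**Continuations and direct semantics.** Kura (2023), building on Katsumata (2013), proves the ground-type equation for higher-order programs. That result covers general recursion and categories other than sets, which ours does not.

Meyer and Wand (1985) recover the direct meaning of a simply typed term from its CPS meaning by a retraction, and Filinski (1994) uses related type-indexed maps. So it was already known that a translation can determine its program. Theorem 9 also compares the translation with all other specifications, including imprecise ones that translate no program. The back-and-forth definition of twins follows those retractions, and its definition by cases follows Friedman's (1975) partial surjections. Xu (2026) uses similar maps for a monadic translation of System T, and proves a fundamental theorem with sums and lists.

**Characteristic formulae.** Honda et al. (2006) and Charguéraud (2011) compute complete descriptions of higher-order programs in logics designed for the purpose. At data-indexed types, Theorem 9 shows that the ordinary CPS translation provides such a description, uniformly in the base effect.

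**Logical relations.** The use of varying shapes comes from Jung and Tiuryn (1993). The clauses for dependent types follow Bernardy et al. (2010) and Atkey et al. (2014). The ingredients we add are frames, their closure under the data-indexed type formers, and the use of finite frames as worlds.

## 8. Taking Stock, Moving On

In set-theoretic semantics, the stratification of DM is unnecessary for soundness, and the translation extends to dependent and inductive types. At data-indexed types it also loses no information: its entailments are exactly the specifications that the program meets on healthy arguments.

We have not treated universes or general recursion. Recursion would need a different construction of twins, since the definition by cases in Lemma 6 need not be continuous. It also remains to express entailment as a subtyping rule of F$^\star$, and to see how well its quantification over healthy specifications can be automated.
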